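\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\YY{\mathbb Y}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Error of Random Linearized Shallow Networks on\\ High-Dimensional Spheres beyond Polynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximation error of linearized shallow networks with $n$ independent uniform directions on $\SS^d$ when $d$ and $n$ are large. Let $\widehat\sigma(m)$ be the ultraspherical coefficients of the activation, and let $\Pi_m$ be the projection onto the $N(m)$-dimensional space of harmonics of degree $m$. A formula from the statistical physics of learning predicts that the squared $\mathcal L^2$ error for a target $f$ is
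\[
\sum_{m\ge0}\frac{\kappa}{\kappa+\widehat\sigma(m)^2}\|\Pi_mf\|^2,
\qquad\text{where}\qquad
\sum_{m\ge0}\frac{N(m)\widehat\sigma(m)^2}{\kappa+\widehat\sigma(m)^2}=n .
\]
Earlier proofs on the sphere concern widths polynomial in $d$. We prove the formula for every square-integrable activation and target and for all $n\le d^{d/8}$, with high probability and up to factors $1+o(1)$ in the error and in the width. The upper bound extends to the doubly exponential width $\exp(e^{cd})$. So does the lower bound if the outer coefficients carry a small ridge penalty. All constants are absolute.

Under a small ridge penalty we also obtain a formula for the normalized $\ell^2$ norm of the outer coefficients. For $\tanh$, at polynomial degrees between a multiple of $d$ and $e^{cd/2}$, we show that the passage from reproduced to missed harmonics has a logistic limiting profile whose slope is computed from the nearest poles. The proofs rest on a Nikolskii-type inequality that improves with the dimension, uniformly over all zonal kernels.
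\end{abstract}

\section{Introduction}

When the inner parameters of a shallow network are drawn at random and then frozen, training reduces to linear least squares. This is the random feature method \cite{RR}. On the unit sphere $\SS^d\subset\RR^{d+1}$, an activation $\sigma$ and directions $\theta_1,\dots,\theta_n\in\SS^d$ generate the linearized space
\[
L_n^\sigma=\operatorname{span}\{\sigma_{\theta_1},\dots,\sigma_{\theta_n}\},
\qquad \sigma_\theta(\eta)=\sigma(\theta\cdot\eta).
\]
Throughout, the directions are independent and uniformly distributed. The error and the size of the outer coefficients are both described by
\begin{equation}\label{eq:E}
\cE_{n,\lambda}(f)=\min_{a\in\RR^n}\Big\{\Big\|f-\sum_{j=1}^na_j\sigma_{\theta_j}\Big\|_{\mathcal L^2(\SS^d)}^2+\lambda\sum_{j=1}^na_j^2\Big\},\qquad\lambda\ge0 .
\end{equation}
In particular, $\cE_{n,0}(f)=\dist(f,L_n^\sigma)^2$.

One line of research fixes $d$ and lets $n$ grow. Optimal Sobolev orders for zonal networks go back to \cite{MNW}. Li, Mao and Xu \cite{LMX} recently derived the ultraspherical coefficients of $\tanh$ and of related activations from their poles. For spectrally compatible $f\in\mathcal H^r(\SS^d)$ and quasi-uniform directions, they obtained the $\mathcal H^s$ rate $n^{-(r-s)/d}$ together with a bound on $n\sum_ja_j^2$. For random directions they obtained the rate $(n/\log n)^{-(r-s)/d}$. Results on Euclidean domains can be found in \cite{FW,LMX2,MY}. The constants in these estimates depend on $d$. Since $n^{1/d}$ stays bounded for every width that is at most exponential in $d$, such rates leave open how large the error is at a given width in high dimension.

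A second line of research lets $d$ grow and keeps $n$ polynomial in $d$. Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM} showed, for suitable activations, that a network of width between $d^{\ell+\delta}$ and $d^{\ell+1-\delta}$ approximates like the polynomials of degree $\ell$. The error therefore descends a staircase as $\log n/\log d$ passes through the integers.

A single formula has been proposed for all widths. Put $\mu_m=\widehat\sigma(m)^2$. For $x,\lambda>0$, let $\kappa=\kappa(x,\lambda)$ be the unique positive solution of
\begin{equation}\label{eq:kappa}
\frac\lambda\kappa+\sum_{m\ge0}N(m)\frac{\mu_m}{\mu_m+\kappa}=x,
\end{equation}
and define
\begin{equation}\label{eq:R}
\cR_{x,\lambda}(f)=\sum_{m\ge0}\frac{\kappa}{\mu_m+\kappa}\|\Pi_mf\|^2,
\qquad \cR_{x,0}(f)=\lim_{\lambda\downarrow0}\cR_{x,\lambda}(f).
\end{equation}
The prediction is $\cE_{n,\lambda}(f)\approx\cR_{n,\lambda}(f)$. It is what one obtains by treating the neurons as Gaussian vectors with the same second moments. Equation \eqref{eq:kappa} appears in Sollich's work on Gaussian process learning curves \cite{So} and underlies the spectral theories of kernel learning in \cite{BCP,SDKD}.

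Rigorous results of this type are known for features that satisfy sub-Gaussian or related concentration hypotheses \cite{DLLM,CM,DLM}. For spherical harmonics they have been obtained in the polynomial regime \cite{XHMLP,HLM,MS}, where only boundedly many degrees are learned and hypercontractivity is available. The hypercontractive constants grow exponentially with the degree, and at exponential width the relevant degrees are proportional to $d$. To our knowledge, the formula has not been proved there. The closest result valid at all widths is Bach's upper bound \cite{Ba}, which loses a logarithmic factor in the width and a constant factor in the error. Exact expressions are available for volume sampling \cite{BBC}, where the directions are dependent.

Our first contribution, Theorem~\ref{thm:nik}, is a substitute for hypercontractivity. In the case of a rotation-invariant space of dimension $n$, it states that for large $d$ and $n$ every element $F$ satisfies
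\[
\|F\|_{\mathcal L^4}^4\lesssim(n^{-c}+e^{-cd})\,n\,\|F\|_{\mathcal L^2}^4 .
\]
The elementary bound is the same inequality without the small factor.

Our second contribution, Theorem~\ref{thm:main}, shows that a gain of this size suffices. With $\eps\to0$ as $\min\{d,n\}\to\infty$, uniformly in $\sigma$, $f$ and $\lambda$, we prove that
\begin{equation}\label{eq:intro}
(1-\eps)\,\cR_{(1+\eps)n,\lambda}(f)\le\cE_{n,\lambda}(f)\le(1+\eps)\,\cR_{(1-\eps)n,\lambda}(f)
\end{equation}
with high probability. Both inequalities hold for all $\lambda\ge0$ when $n\le d^{d/8}$. The upper bound holds for all $\lambda\ge0$ when $n\le\exp(e^{cd})$. The lower bound holds at every width under a penalty whose predicted effect is that of deleting $\eps n$ neurons. The activation may depend on $d$ and $n$, and its coefficients may vanish or oscillate arbitrarily. The bounds are multiplicative, so they remain informative for the very small errors produced by analytic activations.

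The pole analysis of \cite{LMX}, carried out uniformly in $d$, makes the law explicit. Let $\sigma=\tanh$, and let $n$ be the dimension of the space of odd spherical polynomials of degree at most $J$, where $J$ is odd and $d\ll J\le e^{cd/2}$. Corollary~\ref{cor:tanh} shows that a normalized harmonic $f$ of odd degree $m$, with $m-J$ fixed, satisfies
\[
\dist(f,L_n^\sigma)^2\longrightarrow\frac1{1+\rho^{2(J+1-m)}},
\qquad \rho=\frac\pi2+\sqrt{\frac{\pi^2}4+1},
\]
in probability as $d\to\infty$. Thus the network resolves the same degrees as the polynomial space of equal dimension, apart from a transition of bounded length.

The proof replaces the population covariance by the neurons one at a time. This martingale interpolation is due to Cheng and Montanari \cite{CM}, and our adaptive choice of weights is in the spirit of \cite{BSS}. The difference lies in the source of concentration. We do not fix a resolvent and show that its quadratic form concentrates over a random neuron. We fix the neuron and use the randomness of the resolvent. This works because all neurons have the same norm and because, by Theorem~\ref{thm:nik}, a single direction rarely has much influence. Exponential gains in the dimension are familiar from the sharp Hausdorff--Young inequality \cite{Be} and from asymptotic Nikolskii constants \cite{DGT}. We need a gain that is uniform over all degrees and all zonal multipliers.

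Section~\ref{sec:pre} fixes notation and records the concentration inequalities. Section~\ref{sec:main} states the zonal estimates and then the approximation results. Section~\ref{sec:proofs} gives the proofs in that order, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Unless stated otherwise, all constants, including those in $\lesssim$ and $\mathcal O(\cdot)$, are absolute. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $v\otimes v$ for the operator $u\mapsto\ip uv v$.

\subsection{Spherical harmonics and ultraspherical polynomials}

We refer to \cite{DX} for the facts in this subsection. Let $d\ge2$, let $\omega$ be the uniform probability measure on $\SS^d$, and let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to the real space $\mathcal L^2(\SS^d,\omega)$. The spaces $\YY_m$ of spherical harmonics are irreducible and pairwise inequivalent under $O(d+1)$. Their dimensions are increasing in $m$ and satisfy
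\[
N(m)=(2m+d-1)\frac{(m+d-2)!}{m!\,(d-1)!},\qquad D_J:=\sum_{m\le J}N(m)\le2\binom{J+d}{d}.
\]
Consequently,
\begin{equation}\label{eq:dim}
D_J\le(4ed/J)^J\quad(1\le J\le d),\qquad D_J\le(4eJ/d)^d\quad(J\ge d).
\end{equation}
The projection $\Pi_m$ onto $\YY_m$ has kernel $p_m(\theta\cdot\eta)$, where $p_m=N(m)P_m$ and $P_m$ is the ultraspherical polynomial with $P_m(1)=1$. It satisfies $|P_m|\le1$ on $[-1,1]$, and its zeros lie in $(-1,1)$ symmetrically about $0$. With $\nu_m=m(m+d-1)$ and $y(\varphi)=P_m(\cos\varphi)$,
\begin{equation}\label{eq:ode}
y''+(d-1)\cot\varphi\;y'+\nu_my=0,\qquad P_m'(1)=\nu_m/d .
\end{equation}

For uniform $\eta$, the variable $t=\theta\cdot\eta$ has density proportional to $w_d(t)=(1-t^2)^{(d-2)/2}$. The density of $1-t^2$ is then $s^{d/2-1}$ times an increasing function of $s$. Hence
\begin{equation}\label{eq:cap}
\omega\{\eta:1-(\theta\cdot\eta)^2\le s\}\le s^{d/2},\qquad0\le s\le1 .
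\end{equation}
Every $\sigma\in\mathcal L^2_{w_d}([-1,1])$ has an expansion $\sigma=\sum_m\widehat\sigma(m)p_m$ with $\widehat\sigma(m)=\EE[\sigma(t)P_m(t)]$, and
\begin{equation}\label{eq:Lambda}
\Lambda:=\int\sigma_\theta\otimes\sigma_\theta\,d\omega(\theta)=\sum_m\mu_m\Pi_m,
\qquad
\ip{\sigma_\theta}{\sigma_\eta}=\sum_mN(m)\mu_mP_m(\theta\cdot\eta).
\end{equation}
Both $\kappa(x,\lambda)$ and $\cR_{x,\lambda}(f)$ are nonincreasing in $x$ and nondecreasing in $\lambda$. If $\sigma$ is not a polynomial, then \eqref{eq:kappa} has a positive solution for $\lambda=0$ as well, and this solution gives $\cR_{x,0}$.

\subsection{Concentration inequalities}

We write $\EE_j$ for the conditional expectation given the first $j$ steps of a process.

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_k\ge0$ be adapted and suppose that $\sum_j\EE_{j-1}\xi_j^2\le v$ for a constant $v$. Put $X_i=\sum_{j\le i}(\EE_{j-1}\xi_j-\xi_j)$. Then $\PP(\max_iX_i>t)\le e^{-t^2/(2v)}$ for $t>0$. If also $\xi_j\le b$ for all $j$, then $\PP(\min_iX_i<-t)\le e^{-t^2/(2v+2bt)}$.
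\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp(sX_i-\frac{s^2}2\sum_{j\le i}\EE_{j-1}\xi_j^2)$ is a supermartingale for $s\ge0$. The maximal inequality with $s=t/v$ gives the first bound. The second is Freedman's inequality \cite{Fr}.
\end{proof}

We also use a consequence of Lieb's concavity theorem \cite[Section~3]{Tr}. For a fixed symmetric matrix $H$ and independent bounded symmetric matrices $X_j$,
\begin{equation}\label{eq:lieb}
\EE\tr\exp\Big(H+\sum_jX_j\Big)\le\tr\exp\Big(H+\sum_j\log\EE e^{X_j}\Big).
\end{equation}
The way the ambient dimension is removed in the next lemma follows \cite{HKZ}.

\begin{lemma}\label{lem:op}
Let $\psi_1,\dots,\psi_s$ be i.i.d.\ vectors in a separable Hilbert space with $\|\psi_j\|\le1$, and let $\Sigma=\EE\,\psi_1\otimes\psi_1$. For $t>0$, with probability at least $1-s/(e^t-t-1)$,
\[
\sum_j\psi_j\otimes\psi_j+tI\succeq\frac s2\,\Sigma .
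\]
\end{lemma}

\begin{proof}
By compressing to an increasing sequence of subspaces, we may assume that the dimension is finite. Put $X_j=\psi_j\otimes\psi_j$ and $Y=\frac s2\Sigma-\sum_jX_j$. From $e^{-X_j}\preceq I-X_j/2$ we get $\log\EE e^{-X_j}\preceq-\Sigma/2$, so \eqref{eq:lieb} gives $\EE\tr(e^Y-I)\le0$. Thus $\EE\tr(e^Y-Y-I)\le\frac s2\tr\Sigma\le s$. Since $e^x-x-1$ is nonnegative on $\RR$ and increasing for $x>0$, Markov's inequality finishes the proof.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Ultraspherical bounds and a Nikolskii-type inequality}

We begin with a pointwise bound that is uniform in the degree and the dimension.

\begin{lemma}\label{lem:geg}
For $d\ge2$, $m\ge J\ge1$ and $|t|\le1$,
\[
|P_m(t)|\le\sqrt2\,\max\big\{|t|^{\nu_J/d},\,\zeta(\nu_J)\big\},
\qquad
\zeta(\nu):=\Big(1+\frac{(d-1)^2}{4\nu}\Big)^{-\nu/(2d)}.
\]
\end{lemma}

The function $F$ in the next theorem satisfies $F^2\le2n$ and $\int F^2d\omega\le1$. These two facts alone would allow $F^2$ to be of order $n$ on a set of measure of order $1/n$. In high dimension this cannot happen.

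\begin{theorem}\label{thm:nik}
There are constants $c_0\in(0,\frac1{16}]$ and $C_0$ with the following property. Let $\min\{d,n\}\ge C_0$, and let $\phi\in\mathcal L^2_{w_d}([-1,1])$ satisfy
\[
\sup_m|\widehat\phi(m)|\le1,\qquad\sum_mN(m)\widehat\phi(m)^2\le2n .
\]
For $\|u\|\le1$, put $F(\theta)=\ip u{\phi_\theta}$.
\begin{enumerate}
\item[(a)] If $\delta=\exp(-c_0\min\{d,\log n\})$, then $\omega\{F^2\ge\delta n\}\le\delta/n$ and $\int F^4\,d\omega\le5\delta n$.
\item[(b)] If $n\le d^{d/8}$ and $\delta=\exp(-c_0\min\{\sqrt d,\log n\})$, then $\omega\{F^2\ge\delta n\}\le n^{-3}$.
\end{enumerate}
\end{theorem}

\subsection{The approximation error and the outer coefficients}

From now on,
\[
c=c_0/40,\qquad\eps=n^{-c}+e^{-cd},\qquad\eps'=n^{-c}+e^{-c\sqrt d}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds whenever $\min\{d,n\}\ge C$. Let $\sigma\in\mathcal L^2_{w_d}([-1,1])$, $f\in\mathcal L^2(\SS^d)$ and $\lambda\ge0$ be given, and let $\theta_1,\dots,\theta_n$ be independent and uniform on $\SS^d$.
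\begin{enumerate}
\item[(i)] If $n\le\exp(e^{cd})$, then with probability at least $1-3/n$,
\[
\cE_{n,\lambda}(f)\le(1+\eps)\,\cR_{(1-\eps)n,\lambda}(f).
\]
\item[(ii)] If $n\le d^{d/8}$, then with probability at least $1-3/n$,
\[
\cE_{n,\lambda}(f)\ge(1-\eps')\,\cR_{(1+\eps')n,\lambda}(f).
\]
\item[(iii)] If $\lambda>0$ and $\lambda\ge\eps n\,\kappa(n,\lambda)$, then with probability at least $1-\eps$,
\[
\cE_{n,\lambda}(f)\ge(1-\eps)\,\cR_{(1+\eps)n,\lambda}(f).
\]
\end{enumerate}
\end{theorem}

The shift in the width cannot be dropped. For $\sigma(t)=t$ and $n=d$, the error for a normalized linear target is distributed as one squared coordinate of a random unit vector, which does not concentrate on its own scale. The penalty required in (iii) is small: if $\lambda=\eps n\kappa(n,\lambda)$, then $\kappa(n,\lambda)$ solves the unpenalized equation \eqref{eq:kappa} with $x=(1-\eps)n$.

\begin{remark}
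The theorem covers the norm $\|f\|_{\mathcal H^s}^2=\sum_m(m^{2s}+1)\|\Pi_mf\|^2$ whenever $f$ and the neurons lie in $\mathcal H^s(\SS^d)$. One multiplies both $\mu_m$ and $\|\Pi_mf\|^2$ by $m^{2s}+1$. For $f=\sigma_\theta$, the quantity $\cE_{n,\lambda}(f)$ is the posterior variance at $\theta$ of a Gaussian process with covariance $\sum_m\mu_mp_m$, observed at $\theta_1,\dots,\theta_n$ with noise variance $\lambda$. In that case $\cR_{x,\lambda}(f)=x\kappa(x,\lambda)-\lambda$ is the learning curve of \cite{So}.
\end{remark}

There is also an estimate for all targets at once, in which the logarithm multiplies the error and the width is almost unchanged.

\begin{theorem}\label{thm:unif}
Under the assumptions of Theorem~\ref{thm:main}(i), let $\eps\le\alpha\le\frac12$. With probability at least $1-3/n$,
\[
\cE_{n,\lambda}(f)\le\frac{15\log n}{\alpha}\,\cR_{(1-\alpha)n,\lambda}(f)\qquad\text{for all }f\in\mathcal L^2(\SS^d).
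\]
\end{theorem}

Varying $\lambda$ in Theorem~\ref{thm:main} identifies the normalized coefficient norm considered in \cite{LMX}.

\begin{corollary}\label{cor:coef}
Under the assumptions of Theorem~\ref{thm:main}(i), let $\lambda>0$ and $\kappa=\kappa(n,\lambda)$, and suppose that $\lambda\ge\eps^{1/4}n\kappa$. With probability at least $1-6\eps$, we have $\cE_{n,\lambda}(f)=(1+\mathcal O(\eps^{3/4}))\cR_{n,\lambda}(f)$, and the minimizer in \eqref{eq:E} satisfies
\[
n\sum_{j=1}^na_j^2=
\Big(1-\frac1n\sum_m\frac{N(m)\mu_m^2}{(\mu_m+\kappa)^2}\Big)^{-1}
\sum_m\frac{\mu_m\|\Pi_mf\|^2}{(\mu_m+\kappa)^2}
+\mathcal O(\eps^{1/8})\sum_m\frac{\|\Pi_mf\|^2}{\mu_m+\kappa}.
\]
\end{corollary}

We next specialize to $\tanh$. For $\beta\in(0,1]$, let $r$ be the positive root of
\begin{equation}\label{eq:r}
r^2+\frac\pi2(1+\beta)\,r-\beta=0 .
\end{equation}
Since $r^2<\beta$, the series
\[
\Psi(y)=\sum_{j\ge1}\beta^{-2j}\frac{yr^{4j}}{1+yr^{4j}}-\sum_{j\le0}\beta^{-2j}\frac1{1+yr^{4j}}
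\]
converges for $y>0$. It is continuous and strictly increasing, negative for small $y$ and positive for large $y$. Let $y_*$ be its zero.

\begin{corollary}\label{cor:tanh}
Let $\sigma=\tanh$ and $d\to\infty$. Let $J=J(d)\le e^{cd/2}$ be odd with $J/(J+d)\to\beta\in(0,1]$, and let $n=\binom{J+d}d$, the dimension of the odd spherical polynomials of degree at most $J$. For each fixed integer $j$ and any unit vectors $f=f_d\in\YY_{J+2j}$,
\begin{equation}\label{eq:fermi}
\dist(f,L_n^\sigma)^2\longrightarrow\frac1{1+y_*r^{4j}}\qquad\text{in probability.}
\end{equation}
If moreover $J\le d^{11/10}$, then for arbitrary targets $f=f_d\in\mathcal L^2(\SS^d)$,
\begin{equation}\label{eq:tanhall}
\dist(f,L_n^\sigma)^2=(1+o_{\PP}(1))\sum_m\frac{\|\Pi_mf\|^2}{1+y_*\mu_m/\mu_J}.
\end{equation}
For $\beta=1$ we have $r=\rho^{-1}$ and $y_*=\rho^2$, where $\rho=\frac\pi2+\sqrt{\frac{\pi^2}4+1}$.
\end{corollary}

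Finally, a law that covers all activations requires $d\to\infty$.

\begin{proposition}\label{prop:fixed}
Fix $d\ge2$. There is no sequence $\eps_n\to0$ such that \eqref{eq:intro}, with $\eps_n$ in place of $\eps$, holds with probability at least $1-\eps_n$ for all large $n$, all $\sigma$, all $f$ and all $\lambda>0$.
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of the zonal estimates}

\begin{proof}[Proof of Lemma~\ref{lem:geg}]
Both $|t|^{\nu/d}$ and $\zeta(\nu)$ are nonincreasing in $\nu$, so we may take $J=m$. By parity we may take $t\ge0$. Write $\nu=\nu_m$, and define $\varphi_0\in(0,\pi/2)$ by $(d-1)\cot\varphi_0=2\sqrt\nu$. Then $(\cos\varphi_0)^{\nu/d}=\zeta(\nu)$.

Up to the first zero of $y(\varphi)=P_m(\cos\varphi)$, the function $w=-y'/y$ is nonnegative. By \eqref{eq:ode},
\[
w(0)=0,\qquad w'=\nu+w^2-(d-1)\cot\varphi\;w .
\]
At a first point $\varphi<\varphi_0$ with $w=\sqrt\nu$ we would have $w'<0$, which is impossible. Since $\log y=-\int_0^\varphi w$, it follows that $y>0$ and $|y'|\le\sqrt\nu\,y$ on $[0,\varphi_0]$.

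The polynomial $P_m$ is a positive multiple of a product of factors $t^2-t_i^2$ and possibly $t$. Hence $\log P_m(t)$ is a concave function of $\log t$ on $[\cos\varphi_0,1]$. Its slope at $t=1$ is $\nu/d$, so $P_m(t)\le t^{\nu/d}$ on this interval.

On $[\varphi_0,\pi/2]$ we use Sonine's function $y^2+(y')^2/\nu$. Its derivative is $-2(d-1)\cot\varphi\,(y')^2/\nu\le0$. Therefore $y^2\le2y(\varphi_0)^2\le2\zeta(\nu)^2$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nik}]
We treat both values of $\delta$ together and put $a=\log(1/\delta)$. Thus $a\le c_0d$ and $a\le c_0\log n$. We choose $c_0$ first. We then take $C_0$ large, so that in particular $\delta\le1/12$ and $\delta n/4\ge\sqrt n$.

\textbf{Step 1: reduction to the kernel.} Put $K(\theta\cdot\eta)=\ip{\phi_\theta}{\phi_\eta}$ and $V=\omega\{\eta:|K(\theta\cdot\eta)|\ge\delta n/2\}$. Suppose that $x_1,\dots,x_k\in\{F^2\ge\delta n\}$ satisfy $|K(x_i\cdot x_j)|<\delta n/2$ for $i\ne j$. The sum $\sum_iF(x_i)^2$ is at most the norm of the Gram matrix of the $\phi_{x_i}$. Hence $k\delta n\le2n+k\delta n/2$, that is, $k\le4/\delta$. Taking a maximal such family gives
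\begin{equation}\label{eq:pack}
\omega\{F^2\ge\delta n\}\le4V/\delta .
\end{equation}

\textbf{Step 2: removal of the low degrees.} Let $J\ge1$ be the least integer with $D_J\ge\delta n/4$, and put $\nu=\nu_J$. The terms with $m<J$ contribute less than $\delta n/4$ to $K=\sum_mN(m)\widehat\phi(m)^2P_m$. Therefore $|K(t)|\ge\delta n/2$ implies $\sup_{m\ge J}|P_m(t)|\ge\delta/8$. By Lemma~\ref{lem:geg}, it then implies $\max\{|t|^{\nu/d},\zeta(\nu)\}\ge\delta^2$.

If $J\le d$, put $z=d/J\ge1$ and $h=\log(4ez)$. By \eqref{eq:dim}, $\log n\le2Jh$. As $\nu\ge Jd$,
\[
\zeta(\nu)\le(1+z/16)^{-J/2}\le e^{-2c_1Jh}\le n^{-c_1}
\]
for an absolute $c_1>0$. If $J>d$, then $\nu\ge d^2$ and $\zeta(\nu)\le(17/16)^{-d/2}$. In both cases $\zeta(\nu)\le\delta^3$ when $c_0$ is small. Thus $|K(t)|\ge\delta n/2$ forces $|t|^{\nu/d}\ge\delta^2$, and \eqref{eq:cap} yields
\begin{equation}\label{eq:V}
V\le\big(1-e^{-4ad/\nu}\big)^{d/2}.
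\end{equation}

\textbf{Step 3: the case $J\le d$.} Here $4ad/\nu\le4a/J\le8c_0h$. For small $c_0$,
\[
-z\log\big(1-e^{-8c_0h}\big)\ge16h\qquad\text{for all }z\ge1 .
\]
Indeed, for $c_0\le1/16$ the left side is at least $ze^{-h/2}=\sqrt{z/(4e)}$, which settles all $z$ beyond an absolute constant. On the remaining compact interval, the left side tends to infinity uniformly as $c_0\to0$. Hence $V\le e^{-8Jh}\le n^{-4}$, and \eqref{eq:pack} gives $\omega\{F^2\ge\delta n\}\le n^{-3}\le\delta/n$.

\textbf{Step 4: the case $J>d$.} Now $\nu\ge J^2$, and \eqref{eq:dim} gives $(d/J)^d\le4(4e)^d/(\delta n)$. By \eqref{eq:pack} and \eqref{eq:V},
\[
\omega\{F^2\ge\delta n\}\le\frac4\delta\Big(\frac{4ad}{J^2}\Big)^{d/2}
\le\frac\delta n\cdot16e^{3c_0d}\Big(\frac{64e^2a}{d}\Big)^{d/2}.
\]
For small $c_0$ this is at most $\delta/n$, because $a\le c_0d$. In (b) we have $a\le c_0\sqrt d$, which provides the further factor $d^{-d/4}\le n^{-2}$.

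Finally, $\int F^4d\omega\le\delta n\int F^2d\omega+(2n)^2\delta/n\le5\delta n$.
\end{proof}

\subsection{Proofs of the approximation theorems}

We may assume that $\sigma$ and $f$ are nonzero. We may also assume $\lambda>0$. Indeed, $\cE_{n,\lambda}$ and $\cR_{x,\lambda}$ converge to $\cE_{n,0}$ and $\cR_{x,0}$ along any sequence $\lambda\downarrow0$, and the upper limit of a sequence of events of probability at least $p$ has probability at least $p$.

Let $\delta$ be as in Theorem~\ref{thm:nik}(b) in the proof of (ii), and as in Theorem~\ref{thm:nik}(a) otherwise. Put $\tau=\delta^{1/20}$. By the choice of $C$, the number $\tau$ is smaller than any prescribed absolute constant. Moreover, $1/n\le\tau^{20}$ and $4\tau\le\eps$, with $\eps'$ in place of $\eps$ in (ii). The restrictions on $n$ in (i) and (ii) give $\log n\le1/\tau$.

Given $0<x\le2n$, set
\[
\kappa=\kappa(x,\lambda),\qquad\gamma=\lambda/\kappa,\qquad T=\Lambda(\Lambda+\kappa)^{-1},\qquad\phi_\theta=(\Lambda+\kappa)^{-1/2}\sigma_\theta,\qquad\phi_j=\phi_{\theta_j}.
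\]
By \eqref{eq:kappa} and \eqref{eq:Lambda},
\begin{equation}\label{eq:white}
\int\phi_\theta\otimes\phi_\theta\,d\omega=T\preceq I,
\qquad\gamma+\|\phi_\theta\|^2=\gamma+\tr T=x\quad\text{for every }\theta .
\end{equation}
In particular, Theorem~\ref{thm:nik} applies to $\phi$. Minimizing in \eqref{eq:E} gives
\[
\cE_{n,\lambda}(f)=\Big\langle f,\Big(I+\lambda^{-1}\sum_j\sigma_{\theta_j}\otimes\sigma_{\theta_j}\Big)^{-1}f\Big\rangle .
\]
The operator being inverted equals $(I-T)^{-1/2}M(I-T)^{-1/2}$, where
\[
M=I-T+\gamma^{-1}\sum_{j=1}^n\phi_j\otimes\phi_j .
\]
If $u_f$ is the unit vector in the direction of $(I-T)^{1/2}f$, we obtain
\begin{equation}\label{eq:reduce}
\cE_{n,\lambda}(f)=\ip{u_f}{M^{-1}u_f}\,\cR_{x,\lambda}(f).
\end{equation}

The first two proofs use the following process. Given $q>0$ and adapted weights $w_j\ge0$, put $M_0=I$ and, for $j+1<q$,
\[
H_j=(M_j-T/q)^{-1},\qquad M_{j+1}=M_j-T/q+w_{j+1}\,\phi_{j+1}\otimes\phi_{j+1}.
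\]
Then $M_j^{-1}\preceq H_j\preceq(1-\frac{j+1}q)^{-1}I$. Write
\[
B_j(\theta)=\ip{\phi_\theta}{H_j\phi_\theta},\qquad Z_j(u)=\ip u{M_j^{-1}u}.
\]
Apply $1-s\le(1+s)^{-1}\le1-s+s^2$ to the positive operator $H_j^{1/2}TH_j^{1/2}/q$. For unit vectors $u$ this gives
\begin{equation}\label{eq:step}
0\le Z_j(u)-\ip u{H_ju}+\frac1q\int\ip{H_ju}{\phi_\theta}^2d\omega\le\frac{\|H_j\|^3}{q^2}.
\end{equation}
By the Sherman--Morrison formula,
\begin{equation}\label{eq:sm}
Z_{j+1}(u)=\ip u{H_ju}-\frac{w_{j+1}\ip{H_ju}{\phi_{j+1}}^2}{1+w_{j+1}B_j(\theta_{j+1})}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:unif}]
Let $\eps\le\alpha\le\frac12$, and take
\[
x=(1-\alpha)n,\qquad q=(1+\tau)x,\qquad k=\lfloor(1-\tau^4)q\rfloor .
\]
Then $n/2\le q\le(1-\alpha/2)n$. We run the process for $k$ steps, so that $\|H_j\|\le\tau^{-4}$. The other $n-k\ge\alpha n/2$ directions are reserved for Step 3.

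\textbf{Step 1: a fixed vector.} Let $\Omega_j=\{\theta:\gamma+B_j(\theta)>q\}$. Choose $w_{j+1}=0$ if $\theta_{j+1}\in\Omega_j$, and $w_{j+1}=(q-B_j(\theta_{j+1}))^{-1}$ otherwise. In both cases $0\le w_{j+1}\le1/\gamma$. For a unit vector $u$, the term subtracted in \eqref{eq:sm} is
\[
\xi_{j+1}=q^{-1}\ip{H_ju}{\phi_{j+1}}^2\,\mathbf 1_{\{\theta_{j+1}\notin\Omega_j\}}.
\]
Since $\|\phi_\theta\|^2\le q$, the left inequality in \eqref{eq:step} shows that
\begin{equation}\label{eq:drift}
Z_{j+1}(u)-Z_j(u)\le\EE_j\xi_{j+1}-\xi_{j+1}+\tau^{-8}\omega(\Omega_j).
\end{equation}
Theorem~\ref{thm:nik}(a) gives $\EE_j\xi_{j+1}^2\le5\delta n\tau^{-16}/q^2\le20\tau^4/n$. Let $\mathcal A(u)$ be the event that
\[
\sum_{j\le i}(\EE_{j-1}\xi_j-\xi_j)\le\tau/2\qquad\text{for all }i\le k .
\]
By Lemma~\ref{lem:mart}, it fails with probability at most $\exp(-1/(160\tau^2))\le n^{-3}$.

\textbf{Step 2: almost all directions.} Let $\Omega$ be the set of $\theta$ for which $\mathcal A(\phi_\theta/\|\phi_\theta\|)$ fails. It depends only on $\theta_1,\dots,\theta_k$. By Fubini's theorem and Markov's inequality, $\omega(\Omega)\le n^{-2}$ with probability at least $1-1/n$. We work on this event and prove by induction that $\Omega_j\subset\Omega$ for $j<k$.

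Let $j\le k$, and suppose that $\Omega_i\subset\Omega$ for all $i<j$. Whenever $\mathcal A(u)$ holds, \eqref{eq:drift} gives
\begin{equation}\label{eq:Zup}
Z_j(u)\le1+\tau/2+\tau^{-8}/n .
\end{equation}
If $j<k$, then \eqref{eq:step} further gives $\ip u{H_ju}\le Z_j(u)+2\tau^{-8}/n\le1+\tau$. For $\theta\notin\Omega$ we conclude from \eqref{eq:white} that
\[
\gamma+B_j(\theta)\le\gamma+(1+\tau)\|\phi_\theta\|^2\le q .
\]
This completes the induction, and \eqref{eq:Zup} holds for $j=k$.

\textbf{Step 3: the remaining multiple of $T$.} Only $(k/q)T$ has been subtracted in $M_k$. To subtract the rest, we need a lower bound on the spectrum. Condition on the first $k$ directions. By \eqref{eq:Zup}, the i.i.d.\ vectors
\[
\psi_j=q^{-1/2}M_k^{-1/2}\phi_j\,\mathbf 1_{\{\theta_j\notin\Omega\}},\qquad k<j\le n,
\]
have norm at most one. Also $\int_\Omega\phi_\theta\otimes\phi_\theta\,d\omega\preceq n^{-1}I$. Apply Lemma~\ref{lem:op} with $t=3\log n$, and multiply by $M_k^{1/2}$ on both sides. With probability at least $1-1/n$,
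\[
\frac1q\sum_{j>k}\phi_j\otimes\phi_j+3(\log n)M_k\succeq\frac{n-k}{2q}\,(T-n^{-1}I).
\]
Put $M'=M_k+\gamma^{-1}\sum_{j>k}\phi_j\otimes\phi_j$. Since $\gamma\le q$ and $n-k\ge\alpha q/2$, it follows that $12\alpha^{-1}(\log n)M'\succeq T-n^{-1}I$. Adding $M'\succeq I-T$ gives
\[
M'\succeq\frac\alpha{14\log n}\,I .
\]
Now $w_j\le1/\gamma$ and $1-k/q\le2\tau^4$. Using $\alpha\ge4\tau$ and $\log n\le1/\tau$, we obtain
\[
M\succeq M'-2\tau^4I\succeq(1-7\tau^2)M'\succeq(1-\tau)M' .
\]
Hence $\|M^{-1}\|\le15\alpha^{-1}\log n$, and Theorem~\ref{thm:unif} follows from \eqref{eq:reduce}. If $\mathcal A(u_f)$ holds as well, then $M'\succeq M_k$ and \eqref{eq:Zup} give
\[
\ip{u_f}{M^{-1}u_f}\le\frac{1+\tau}{1-\tau}\le1+\eps .
\]
The total failure probability is at most $2/n+n^{-3}$. Taking $\alpha=\eps$ proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $x=(1+4\tau)n$ and $q=(1-\tau)x\ge(1+2\tau)n$. We run the process for $n$ steps, so that $\|H_j\|\le\tau^{-1}$. If $\gamma+B_j(\theta_{j+1})\ge q$, choose $w_{j+1}=1/\gamma$. Otherwise choose $w_{j+1}=0$ and say that the direction is skipped.

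Fix a unit vector $u$ and put $\xi_{j+1}=q^{-1}\ip{H_ju}{\phi_{j+1}}^2$. In either case the term subtracted in \eqref{eq:sm} is at most $\xi_{j+1}$. The right inequality in \eqref{eq:step} therefore gives
\[
Z_{j+1}(u)-Z_j(u)\ge\EE_j\xi_{j+1}-\xi_{j+1}-\tau^{-3}n^{-2}.
\]
Let $\widetilde\xi_j=\min\{\xi_j,\tau^{18}\}$. By Theorem~\ref{thm:nik}(b), $\widetilde\xi_j=\xi_j$ for all $j\le n$ with probability at least $1-n^{-2}$. Moreover,
\[
\EE_{j-1}\widetilde\xi_j\le\EE_{j-1}\xi_j\le\tau^{-2}/n,\qquad\sum_j\EE_{j-1}\widetilde\xi_j^{\,2}\le\tau^{16}.
\]
Apply the second part of Lemma~\ref{lem:mart} to $\widetilde\xi_j$ with $t=\tau/2$. Since $\log n\le1/\tau$ and $\tau^{-3}/n\le\tau/2$, we obtain
\begin{equation}\label{eq:Zlow}
\PP\Big(\min_{j\le n}Z_j(u)<1-\tau\Big)\le2n^{-2}.
\end{equation}

For a fixed $\theta$, the inequality $Z_j(\phi_\theta/\|\phi_\theta\|)\ge1-\tau$ implies
\[
\gamma+B_j(\theta)\ge\gamma+(1-\tau)\|\phi_\theta\|^2\ge q .
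\]
As $\theta_{j+1}$ is independent of $M_j$, \eqref{eq:Zlow} shows that it is skipped with probability at most $2n^{-2}$. Thus, with probability at least $1-3/n$, no direction is skipped and $Z_n(u_f)\ge1-\tau$. On this event $M\preceq M_n$, so $\ip{u_f}{M^{-1}u_f}\ge1-\tau$. The claim follows from \eqref{eq:reduce} and the monotonicity of $\cR_{x,\lambda}$ in $x$.
\end{proof}

At larger widths we cannot rule out skipped directions. The penalty limits their influence and makes a variance estimate sufficient.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $x=(1+4\tau)n$ and $y=n/x\le1-2\tau$. The hypothesis gives $\gamma\ge\lambda/\kappa(n,\lambda)\ge\tau n$. Put
\[
G=\Big(I-yT+\gamma^{-1}\sum_{j\le n}\phi_j\otimes\phi_j\Big)^{-1},
\]
and let $G'$ be the same operator without the term $j=n$. Then $G\preceq M^{-1}$ and $G\preceq G'\preceq\tau^{-1}I$. For a unit vector $u$,
\[
0\le\ip u{(G'-G)u}\le\gamma^{-1}\ip{G'u}{\phi_n}^2 .
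\]
This difference has mean at most $\tau^{-3}/n\le\tau^4$. By Theorem~\ref{thm:nik}(a), its second moment is at most $5\tau^{14}/n$. The same bounds hold when any one term is deleted from $G$ or from $G'$. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:var}
\operatorname{Var}\ip u{Gu}\le5\tau^{14},\qquad\operatorname{Var}\ip u{G'u}\le5\tau^{14}.
\end{equation}

By rotation invariance, $\EE G'=\sum_mg_m\Pi_m$ with $g_m\ge0$. Write $T=\sum_mT_m\Pi_m$. Conditionally on $\theta_n$, the variable $B=\ip{\phi_n}{G'\phi_n}$ has the constant mean $b=\sum_mN(m)T_mg_m$ and variance at most $20n^2\tau^{14}$. For a unit vector $u\in\YY_m$, the definition of $G$ and the Sherman--Morrison formula give
\[
1=(1-yT_m)\,\EE\ip u{Gu}+n\,\EE\frac{\ip u{\phi_n}\ip{\phi_n}{G'u}}{\gamma+B}.
\]
Replacing $B$ by $b$ changes the last term by at most
\[
\frac n{\gamma^2}\Big(\EE\big[\ip u{\phi_n}^2(B-b)^2\big]\Big)^{1/2}\Big(\EE\ip{\phi_n}{G'u}^2\Big)^{1/2}
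\le\frac n{\gamma^2}\cdot5n\tau^7\cdot\tau^{-1}\le5\tau^4 .
\]
Here we conditioned on $\theta_n$ in the first factor and on the other directions in the second. Consequently,
\[
g_m(1+zT_m)\ge1-6\tau^4\quad\text{for all }m,\qquad z:=\frac n{\gamma+b}-y .
\]
If $z\le0$, then $g_m\ge1-6\tau^4$. If $z>0$, then $g_m\ge(1-6\tau^4)/(1+z)$, so $\gamma+b\ge x(1-6\tau^4)/(1+z)$ by \eqref{eq:white}. This reads $(z+y)(1-6\tau^4)\le y(1+z)$, and $1-y\ge2\tau$ then forces $z\le6\tau^3$.

In both cases $g_m\ge1-12\tau^3$, and hence $\EE G\succeq(1-13\tau^3)I$. By \eqref{eq:var} and Chebyshev's inequality, $\ip{u_f}{Gu_f}\ge1-\tau$ with probability at least $1-\tau$. We conclude as before from \eqref{eq:reduce}.
\end{proof}

\subsection{Proofs of the consequences}

\begin{proof}[Proof of Corollary~\ref{cor:coef}]
Put $h=\eps^{3/8}$. For $\lambda'\in\{\lambda,(1\pm h)\lambda\}$ we have $\lambda'/\kappa(n,\lambda')\ge\frac12\eps^{1/4}n$, because both $\kappa$ and $\lambda/\kappa$ are nondecreasing in $\lambda$. The term $\lambda'/\kappa$ in \eqref{eq:kappa} then shows that
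\[
\kappa((1\pm\eps)n,\lambda')=(1+\mathcal O(h^2))\,\kappa(n,\lambda').
\]
By Theorem~\ref{thm:main}(i) and (iii), with probability at least $1-6\eps$ we have $\cE_{n,\lambda'}(f)=(1+\mathcal O(h^2))\cR_{n,\lambda'}(f)$ for all three values.

Write $R(\lambda)=\cR_{n,\lambda}(f)$, and take $x=n$ in the definition of $T$. Differentiating $\lambda=n\kappa-\kappa\tr T$ gives
\[
\frac{d\lambda}{d\kappa}=n-\tr T^2\ge\frac\lambda\kappa,
\qquad
0\le\frac{d^2\lambda}{d\kappa^2}=\frac2\kappa\tr\big(T^2(I-T)\big)\le\frac2\kappa\,\frac{d\lambda}{d\kappa}.
\]
Also $0\le\kappa\,dR/d\kappa\le R$ and $\kappa^2|d^2R/d\kappa^2|\le2R$. The chain rule gives $0\le\lambda R'\le R$ and $\lambda^2|R''|\le4R$.

Using the minimizer $a$ as a competitor at $\lambda'$, we have $\cE_{n,\lambda'}(f)\le\cE_{n,\lambda}(f)+(\lambda'-\lambda)\sum_ja_j^2$. The two choices $\lambda'=(1\pm h)\lambda$ yield
\[
\lambda\sum_ja_j^2=\lambda R'(\lambda)+\mathcal O(h)R(\lambda).
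\]
Multiply by $n/\lambda$, which is at most $\eps^{-1/4}/\kappa$, and insert
\[
R'(\lambda)=\frac1{n-\tr T^2}\sum_m\frac{\mu_m\|\Pi_mf\|^2}{(\mu_m+\kappa)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
\textbf{Step 1: the poles.} Let $t=\theta\cdot\eta$ with $\eta$ uniform. For $b\ge\pi/2$ put
\[
Q_m(b)=i^{m+1}\,\EE\frac{P_m(t)}{ib-t}=\frac1{|P_m(ib)|}\,\EE\frac{bP_m(t)^2}{b^2+t^2}>0 .
\]
The second expression follows from $P_m(ib)=i^m|P_m(ib)|$, from parity, and from the orthogonality of $P_m$ to the polynomial $(P_m(ib)-P_m(t))/(ib-t)$. With $b_k=(k+\frac12)\pi$ we have $\tanh t=\sum_{k\ge0}2t/(t^2+b_k^2)$. Thus
\[
|\widehat\sigma(m)|=2\sum_{k\ge0}Q_m(b_k)\quad(m\text{ odd}),\qquad\widehat\sigma(m)=0\quad(m\text{ even}).
\]
The zeros of $P_m$ lie in $[-1,1]$, so $Q_m(b_k)/Q_m(b_0)\lesssim\big((b_0^2+1)/(b_k^2+1)\big)^{m/2}$. Hence $|\widehat\sigma(m)|\sim2Q_m(b_0)$ for odd $m\to\infty$, uniformly in $d$.

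The recurrence $(2m+d-1)tP_m=(m+d-1)P_{m+1}+mP_{m-1}$ shows that the ratios $r_m=Q_m(b)/Q_{m-1}(b)$ satisfy
\begin{equation}\label{eq:cf}
r_m=\frac m{(2m+d-1)b+(m+d-1)r_{m+1}},\qquad m\ge1 .
\end{equation}
In particular $0<r_m\le m/((2m+d-1)b_0)$ for every pole, and therefore $r_m^2N(m)/N(m-1)\le1/(2b_0^2)\le1/4$. Summing over the poles gives
\begin{equation}\label{eq:decay}
N(m+2)\mu_{m+2}\le\tfrac1{16}N(m)\mu_m,\qquad\mu_{m+2}\le\tfrac1{16}\mu_m .
\end{equation}

Now take $b=b_0$. The right side of \eqref{eq:cf} is a function of $r_{m+1}\ge0$ with Lipschitz constant at most $1/(4b_0^2)<1/4$. When $m-J$ is fixed, its value at the root $r$ of \eqref{eq:r} tends to $r$. Thus $|r_m-r|\le\frac14|r_{m+1}-r|+o(1)$. Since the $r_m$ are bounded, iteration gives $r_m\to r$. Together with the formula for $N(m)$, this proves that for fixed $j$,
\begin{equation}\label{eq:ratio}
\mu_{J+2j}/\mu_J\to r^{4j},\qquad N(J+2j)/N(J)\to\beta^{-2j}.
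\end{equation}

\textbf{Step 2: the equation for $\kappa$.} In \eqref{eq:kappa} take $\lambda=0$ and $\kappa=\mu_J/y$. Subtract $n=\sum_{j\le0}N(J+2j)$ from both sides, where terms of negative degree are omitted, and divide by $N(J)$. By \eqref{eq:decay}, the $j$th term on the left is at most $(y+y^{-1})16^{-|j|}$ in absolute value. So the left side tends to $\Psi(y)$ by \eqref{eq:ratio}. By monotonicity,
\[
\mu_J/\kappa(x,0)\to y_*\qquad\text{whenever}\quad(x-n)/N(J)\to0 .
\]
We have $n\le JN(J)$ and $\log n\le d\log(J+1)\le e^{cd}$. Also $\eps J\to0$, since $n\ge\max\{2^{\min\{J,d\}},(J/d)^d\}$ and $J/d$ is bounded below. Thus $x=(1-\eps)n$ is allowed.

If $J\le d^{11/10}$, then $n\le d^{d/8}$ for large $d$ and $\eps'J\to0$. Theorem~\ref{thm:main}(i) and (ii) now give \eqref{eq:tanhall}. For $\beta=1$ and $y=r^{-2}$, the terms with indices $j$ and $1-j$ in $\Psi$ cancel. This gives $y_*=r^{-2}=\rho^2$.

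\textbf{Step 3: the full range of $J$.} Theorem~\ref{thm:main}(i) gives the upper bound in \eqref{eq:fermi}. The lower bound comes from counting dimensions. By rotation invariance, $\ell_m=1-\EE\dist(f,L_n^\sigma)^2$ is the same for all unit vectors $f\in\YY_m$, and
\[
\sum_mN(m)\ell_m=\EE\dim L_n^\sigma\le n .
\]
Let $T_m=\mu_m/(\mu_m+\kappa)$ with $\kappa=\kappa((1-\eps)n,0)$. Theorem~\ref{thm:main}(i) implies $\ell_m\ge T_m-2\eps$. Fix $k\ge|j|$ and put $m=J+2j$. Use this inequality for the other degrees up to $J+2k$, and use $\ell_{m'}\ge0$ for the rest. Since $\sum_{m'}N(m')T_{m'}=(1-\eps)n$, we get
\[
N(m)(\ell_m-T_m)\le\eps n+2\eps D_{J+2k}+\sum_{m'>J+2k}N(m')T_{m'} .
\]
Divide by $N(J)$. As $d\to\infty$, the first two terms tend to zero, and by \eqref{eq:decay} the last has upper limit at most $y_*16^{-k}$. Letting $k\to\infty$ shows that $\ell_m-T_m\to0$. The variables $\dist(f,L_n^\sigma)^2\in[0,1]$ therefore have means that converge to the limit in \eqref{eq:fermi}. Combined with the upper bound, this gives convergence in probability.
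\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Take $\sigma=\sum_{m\le J}p_m$ and $n=D_J$, and let $J\to\infty$. On the polynomials of degree at most $J$, the operators $X_j=n^{-1}\sigma_{\theta_j}\otimes\sigma_{\theta_j}$ are rank-one projections with mean $I/n$. Put $S=\sum_jX_j$.

Suppose that the sequence $\eps_n$ exists. Apply \eqref{eq:intro} with $\lambda=tn$ to the elements of an orthonormal basis. For every $t>0$ we obtain
\[
\frac1n\EE\tr\,t(t+S)^{-1}\to\frac\kappa{1+\kappa},\qquad\text{where}\quad\frac t\kappa+\frac1{1+\kappa}=1 .
\]
This identifies the limit of the mean spectral distribution of $S$ as the Marchenko--Pastur law of ratio one. By \eqref{eq:lieb}, $n^{-1}\EE\tr e^S\le e^{e-1}$, so the moments converge too. In particular $n^{-1}\EE\tr S^4\to14$.

On the other hand, expand $S^4$ according to the pattern of equal indices. Each of the fourteen noncrossing patterns contributes $1+o(1)$. The crossing pattern contributes
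\[
(n-1)\,\EE\tr X_1X_2X_1X_2=(n-1)\int(\sigma_\theta/n)^4\,d\omega .
\]
By Bernstein's inequality for trigonometric polynomials, $\sigma_\theta/n\ge1/2$ on the cap of radius $1/(2J)$ about $\theta$. For fixed $d$, this cap has measure comparable to $1/n$. The crossing contribution thus stays bounded away from zero, which is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For large $d$ and in the ranges of Theorem~\ref{thm:main}, the scalar equation \eqref{eq:kappa} turns the ultraspherical coefficients of an activation into the error for each individual target. The same equation governs the staircase at polynomial width and the logistic transition of $\tanh$ at exponential width.

Three questions remain. First, for $n>d^{d/8}$ we have not proved the lower bound at $\lambda=0$ for general activations and targets. In that range we obtain it only under a small penalty, or for the transition degrees in Corollary~\ref{cor:tanh}. Second, the upper bound does not reach the limit $n\to\infty$ at fixed $d$. Proposition~\ref{prop:fixed} excludes an asymptotically exact law for all activations in that limit, but it does not decide whether \eqref{eq:fermi} persists for $\tanh$. Third, Theorem~\ref{thm:unif} controls worst-case errors only with a logarithmic factor. Their exact asymptotics would require information on the edge of the spectrum that our argument does not supply.

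\end{document}
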